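\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Submodularity of Feature Selection in Polynomial SVMs\\ via a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget on the number of input features makes a kernel Support Vector Machine (SVM) easier to interpret, but turns its training into a combinatorial problem. D'Onofrio, Faenza and Palagi proved that, for polynomial kernels and fixed dual variables, choosing the features amounts to maximizing a nonnegative monotone submodular function over sets of bounded size. We give a proof of a few lines. The objective is a sum of squares, one for each monomial of the kernel, and discarding a feature deletes the squares whose monomials contain it. All the required properties can be read from this identity, which uses only the distributive law. The identity also shows that the submodular function is a weighted coverage function.
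\end{abstract}

\section{Introduction}

A classifier that depends on few measurements is easier to inspect and cheaper to use than one that depends on many. \emph{Feature selection} seeks such a set of measurements, and its embedded form does so while the classifier is being trained. For nonlinear \emph{Support Vector Machines} (SVMs) the features interact inside the kernel, so the value of one feature depends on which others are kept.

This paper concerns polynomial kernels, for which the interaction is known to have a definite sign~\cite{DFP}. With the dual variables fixed, the gain from discarding a feature can only shrink as other features are discarded. This is not apparent from the dual objective, a double sum whose terms have both signs. Our aim is to write the objective in a form that makes it apparent.

\subsection{Related work}\label{sec:related}

Mangasarian and Wild~\cite{MW} mask the inputs of a kernel with binary variables, and alternate between these and the continuous variables. D'Onofrio, Faenza and Palagi~\cite{DFP} place such a mask, with a cardinality constraint, in the standard SVM dual. Their main result \cite[Propositions~1 and~2]{DFP} is the submodular reformulation that we reprove. It makes the greedy $(1-1/e)$ guarantee of~\cite{NWF} available for the reformulated binary subproblem. Their proof expands a marginal gain according to the multiplicity of the added feature, then expands the difference of two gains according to a second multiplicity. The result is regrouped into products of three kernels, and its sign follows from the closure of kernels under sums and products. For linearizations of the same subproblem they refer to the thesis~\cite{Thesis}, whose full text we have not consulted.

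A second route to the key inequality goes through matrix analysis. Tie, Cai and Lin \cite[Lemma~2.2]{TCL} show that
\[
(X+Y+Z)^{\otimes d}+X^{\otimes d}\succeq (X+Y)^{\otimes d}+(X+Z)^{\otimes d}
\]
for positive semidefinite $X,Y,Z$. Berndt and Sra~\cite{BS} obtain this by induction on $d$, and its higher-order analogues by a double induction. These papers do not discuss SVMs. However, a polynomial kernel matrix is a principal submatrix of a Kronecker power of a Gram matrix, so the supermodularity below, and also the coverage property, could be deduced from their inequalities.

The ingredients of our argument are classical. The monomial feature map of the polynomial kernel is textbook material~\cite{STC}, and the square that we form is the one in the usual proof of the Schur product theorem. Squared SVM weights rank features in linear recursive feature elimination~\cite{GWBV}, and Brown, Tsamardinos and Hardin~\cite{BTH} interpret polynomial SVMs through the weights of their monomials. Coverage functions and their submodularity are treated in \cite[Section~6.3]{Bach}. The auxiliary constant coordinate and the expansion of a power over ordered tuples both appear already in~\cite{DFP}.

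\subsection{Contribution}

Both routes above show that a second difference of kernel matrices is positive semidefinite. We instead expand the objective itself, once, and sum over the samples \emph{before} taking any difference. Each term then becomes the square of a real number that does not depend on the selected set. The selected set determines only which squares are present, so every inequality between marginal gains reduces to an inclusion between index sets.

This removes both binomial expansions, the auxiliary kernels and the appeal to closure properties. It needs no induction and no matrix inequality, and it invokes no outside result. It covers all data, dual vectors, degrees and kernel parameters, and it exhibits the submodular objective as a coverage function with explicit weights.

\bigskip

Section~\ref{sec:model} recalls the model, Section~\ref{sec:reform} states the results, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:counter}, which the proof does not use, explains our wording in two degenerate cases.

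\section{Feature selection for polynomial SVMs}\label{sec:model}

Let $(x^i,y^i)\in\R^n\times\{-1,1\}$, for $i\in[m]=\{1,\dots,m\}$, be the training samples. Fix $c\ge0$, $\gamma>0$, $C>0$, an integer degree $d\ge1$ and a budget $B\in\{0,\dots,n\}$. The polynomial kernel restricted to a set of features $S\subseteq[n]$ is
\[
k_S(x^i,x^h)=\Bigl(c+\gamma\sum_{j\in S}x^i_jx^h_j\Bigr)^d .
\]
In set notation, the model of~\cite{DFP} reads
\begin{equation}\label{prob:full}
\begin{array}{rl}
\min\limits_{\alpha,\,S} & \displaystyle\frac12\sum_{i,h=1}^m\alpha_i\alpha_hy^iy^h\,k_S(x^i,x^h)-\sum_{i=1}^m\alpha_i\\[3mm]
\text{s.t.} & \displaystyle\sum_{i=1}^m y^i\alpha_i=0,\quad \alpha\in[0,C]^m,\quad S\subseteq[n],\quad |S|=B.
\end{array}
\end{equation}
From now on $\alpha$ is fixed at an arbitrary vector $\bar\alpha\in\R^m$. We put $a_i=\bar\alpha_iy^i$ and
\begin{equation}\label{eq:F}
F(S)=\sum_{i,h=1}^m a_ia_h\,k_S(x^i,x^h),\qquad S\subseteq[n].
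\end{equation}
The choice of the features is then the subproblem
\begin{equation}\label{prob:min}
\min\{F(S): S\subseteq[n],\ |S|=B\}.
\end{equation}

\begin{remark}\label{rem:empty}
In~\cite{DFP}, $F(\emptyset)$ is set to $0$. Formula~\eqref{eq:F} gives $F(\emptyset)=c^d(\sum_ia_i)^2$, so the two definitions agree for every $\bar\alpha$ that is feasible in~\eqref{prob:full}. With~\eqref{eq:F}, the results hold for infeasible $\bar\alpha$ as well.
\end{remark}

\section{The submodular reformulation}\label{sec:reform}

We first fix the terminology for set functions, and then state the results.

\subsection{Submodular and coverage functions}

The \emph{marginal gain} of $f:2^{[n]}\to\R$ at a set $S$ and an element $e\notin S$ is $f(S\cup\{e\})-f(S)$. The function is \emph{monotone nondecreasing} if all its marginal gains are nonnegative. It is \emph{submodular} if
\[
f(T\cup\{e\})-f(T)\ge f(S\cup\{e\})-f(S)\qquad\text{whenever } T\subseteq S\subseteq[n]\setminus\{e\},
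\]
and \emph{supermodular} if the reverse inequality always holds.

Suppose that each item $u$ of a finite set has a nonnegative weight and a set $V(u)\subseteq[n]$ of elements that cover it. The associated \emph{weighted coverage function} maps $S$ to the total weight of the items with $V(u)\cap S\ne\emptyset$.

\subsection{A reformulation based on coverage}

The first statement concerns the objective as a function of the features that are kept.

\begin{proposition}[{\cite[Proposition~1]{DFP}}]\label{prop:F}
The function $F$ is monotone nondecreasing and supermodular.
\end{proposition}

To pass to the features that are discarded, let
\[
\lambda=F([n]),\qquad H(S)=\lambda-F([n]\setminus S),
\]
and consider the problem
\begin{equation}\label{prob:max}
\max\{H(S): S\subseteq[n],\ |S|\le n-B\}.
\end{equation}
The main result is \cite[Proposition~2]{DFP}, to which we add the coverage property and the case of a slack constraint.

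\begin{proposition}\label{prop:H}
The function $H$ is a weighted coverage function, and it is nonnegative, monotone nondecreasing and submodular. If $S''$ is optimal for~\eqref{prob:max}, then every $B$-element subset $S'$ of $[n]\setminus S''$ is optimal for~\eqref{prob:min}, and
\[
F(S')=F([n]\setminus S'')=\lambda-H(S'').
\]
In particular, $S'=[n]\setminus S''$ is optimal for~\eqref{prob:min} when $|S''|=n-B$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\begin{remark}\label{rem:slack}
The statement in~\cite{DFP} takes $S'=[n]\setminus S''$, which presupposes $|S''|=n-B$. By monotonicity, an optimal solution of this size always exists. Smaller ones can occur, but only when the optimal value of~\eqref{prob:min} is $F(\emptyset)$; see Appendix~\ref{app:counter}.
\end{remark}

\section{Conclusion}\label{sec:concl}

With the dual variables fixed, $F(S)$ is the squared norm of the SVM weight vector in the space of monomials. Discarding a feature sets some coordinates of this vector to zero and leaves the others unchanged. This fact accounts for the whole submodular reformulation, and identifies it as a weighted maximum coverage problem. The monomials are needed only in the proof: an algorithm can still evaluate $F$ and $H$ through the kernel.

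\appendix
\section{Appendix}

\subsection{Proofs of Propositions~\ref{prop:F} and~\ref{prop:H}}\label{app:proofs}

Both proofs rest on one identity.

\begin{observation}\label{obs:sos}
Put $z^i_0=\sqrt c$ and $z^i_j=\sqrt\gamma\,x^i_j$ for $j\in[n]$. For a tuple $u\in\{0,1,\dots,n\}^d$, let
\[
V(u)=\{u_1,\dots,u_d\}\setminus\{0\},\qquad
\phi^i_u=z^i_{u_1}\cdots z^i_{u_d},\qquad
w_u=\sum_{i=1}^m a_i\phi^i_u .
\]
Multiplying out the $d$-th power and exchanging the sums gives, for every $S\subseteq[n]$,
\begin{equation}\label{eq:sos}
F(S)=\sum_{i,h}a_ia_h\Bigl(\sum_{j\in S\cup\{0\}}z^i_jz^h_j\Bigr)^d
=\sum_{u:\,V(u)\subseteq S}\ \sum_{i,h}a_ia_h\,\phi^i_u\phi^h_u
=\sum_{u:\,V(u)\subseteq S}w_u^2 .
\end{equation}
\end{observation}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
By~\eqref{eq:sos}, for $e\notin S$,
\[
F(S\cup\{e\})-F(S)=\sum_{u:\ e\in V(u)\subseteq S\cup\{e\}}w_u^2 .
\]
The terms are nonnegative, so $F$ is monotone nondecreasing. Enlarging $S$ can only add terms, so $F$ is supermodular.
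\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
By~\eqref{eq:sos}, for every $S$ and every $e\notin S$,
\begin{equation}\label{eq:H}
H(S)=\sum_{u:\ V(u)\cap S\neq\emptyset}w_u^2,
\qquad
H(S\cup\{e\})-H(S)=\sum_{u:\ e\in V(u)\subseteq[n]\setminus S}w_u^2 .
\end{equation}
The first formula shows that $H$ is a nonnegative weighted coverage function. The second sum is nonnegative and can only lose terms as $S$ grows, so $H$ is monotone nondecreasing and submodular.

Let $S''$ be optimal for~\eqref{prob:max}. Its complement has at least $B$ elements; let $S'$ consist of any $B$ of them. For every $T\subseteq[n]$ with $|T|=B$, the set $[n]\setminus T$ is feasible for~\eqref{prob:max}. The monotonicity of $F$ and the optimality of $S''$ therefore give
\[
F(S')\le F([n]\setminus S'')=\lambda-H(S'')\le\lambda-H([n]\setminus T)=F(T).
\]
Hence $S'$ is optimal for~\eqref{prob:min}, and the choice $T=S'$ gives the stated equalities.
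\end{proof}

\subsection{Counterexamples in the degenerate cases}\label{app:counter}

\paragraph{The empty set (Remark~\ref{rem:empty}).}
For infeasible $\bar\alpha$, resetting $F(\emptyset)$ to $0$ can destroy supermodularity. Take $m=1$, $n=2$, $x^1=(0,0)$ and $a_1=c=1$, so that~\eqref{eq:F} is identically $1$. After the reset, the marginal gain of feature $1$ would be $1$ at $\emptyset$ and $0$ at $\{2\}$.

\paragraph{A slack constraint (Remark~\ref{rem:slack}).}
The complement of an optimal solution of~\eqref{prob:max} can be too large for~\eqref{prob:min}, even when $\bar\alpha$ is feasible. Take $n=3$, $B=1$, $d=2$, $c=\gamma=C=1$ and
\[
x^1=(1,0,0),\quad x^2=(-1,0,0),\qquad y^1=1,\quad y^2=-1,\qquad \bar\alpha_1=\bar\alpha_2=\tfrac14 .
\]
Both $F(S)$ and $H(S)$ equal $1/2$ if $1\in S$, and $0$ otherwise. Thus $S''=\{1\}$ is optimal for~\eqref{prob:max}, but its complement has two elements.

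In general, suppose that $S''$ is optimal and $|S''|<n-B$. Then $S''\cup\{e\}$ is feasible for every $e\notin S''$, so all marginal gains of $H$ at $S''$ vanish. By~\eqref{eq:H}, $w_u=0$ whenever $\emptyset\ne V(u)\subseteq[n]\setminus S''$. By Proposition~\ref{prop:H} and~\eqref{eq:sos}, the optimal value of~\eqref{prob:min} is then $F([n]\setminus S'')=F(\emptyset)$. Whenever the optimal value exceeds $F(\emptyset)$, therefore, every optimal $S''$ has exactly $n-B$ elements and its complement solves~\eqref{prob:min}.

\end{document}
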